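# Understanding Lossy Latent Compression via the Fisher Information Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding coordinates of a data distribution never increases its Fisher Information (FI). We ask whether the same holds for the Fisher Information Rate (FIR), which was recently proposed as a measure of latent diffusability. It does not, and we determine the worst case. An orthogonal projection onto $d$ latent dimensions can multiply the FIR by $(c_*+o(1))d^{3/4}$ and by no more, whatever the data, the ambient dimension and the noise level. The constant is $c_*=1/(4\sqrt2\,\phi(0))\approx0.119$, where $\phi$ is the positive decreasing solution of $\phi'^2+z\phi=1$ on $[0,\infty)$. Discarding one coordinate suffices to attain it. We also find the largest latent FIR compatible with any given data FIR, up to a universal factor, and with the exact asymptotic constant in the intermediate range. The extremal encoders in that range are linear, locally isometric on the data manifold, and almost surely invertible.

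## 1 Introduction

Latent diffusion models learn a compressed representation of the data [3], and some representations are much harder to model than others [2]. Gu, Mardani, Lee, Zou and Lerman [1] measure this difficulty through the FIR, the mean squared Jacobian of the score. They bound the change in FIR caused by an encoder in terms of dimension, metric distortion and curvature. Their FIR bounds concern data on a subspace on which the encoder is invertible, or a small patch of a curved manifold.

This leaves out the most basic effect of compression, which is that distant parts of the data can land on top of each other. Orthogonal projections isolate this effect. They include cropping, masking, normalized average pooling and PCA. They have no curvature and commute with Gaussian smoothing. They also decrease the FI, which is the integral of the FIR over all larger noise levels. This suggests a question:

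*Can discarding coordinates increase the FIR, and if so, by how much?*

Known comparisons with convex functionals limit the increase to a factor $O(d)$ (see Appendix A). We are not aware of a better upper bound, or of any lower bound that grows with $d$.

The contributions are:

1. **Sharp Inflation Factor.** The worst-case factor is asymptotic to $c_*d^{3/4}$, with $c_*$ given by a first-order ODE (§3.1).
2. **The Full Trade-off.** As a function of the data FIR, the largest latent FIR has three regimes. We find its order in all three and its exact asymptotics in the middle one (§3.2).
3. **Extremal Examples.** Both results are attained by thin spherical shells that the encoder superposes (§4).

## 2 Background

**FI and FIR.** Let $\mu$ be a Borel probability measure on $\mathbb R^k$. Write $\gamma_\tau=\mathcal N(0,\tau I_k)$, and let $p_\tau$ be the density of $\mu_\tau=\mu*\gamma_\tau$. As in [1],
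$$
\mathcal I(\mu_\tau)=\int p_\tau|\nabla\log p_\tau|^2,\qquad
\mathcal R(\mu_\tau)=-\frac{d}{d\tau}\mathcal I(\mu_\tau)=\int p_\tau|\nabla^2\log p_\tau|^2 .
$$
Here $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_q$ will denote the $L^q$ norm of a random variable. Both quantities are positive and finite. For compactly supported $\mu$, the differential entropy $h(\tau)$ of $\mu_\tau$ satisfies de Bruijn's identity $h'=\mathcal I/2$.

**The Complexity Penalty.** The *denoising resistance* of [1] is
$$
\frac{d}{d\tau}\mathrm{MMSE}=k-2\tau\mathcal I+\tau^2\mathcal R .
$$
Its last term is called the *geometric complexity penalty*. Since $0\le\tau\mathcal I\le k$, resistance and penalty differ by at most $k$. The penalty is unchanged when data and noise are dilated together.

**Projection Encoders.** A *projection encoder* is a linear map $E:\mathbb R^D\to\mathbb R^d$ with $D>d$ and $EE^\top=I_d$. We write $\mu_Z=E_\#\mu$ and $\mu_{Z,\tau}=\mu_Z*\gamma_\tau=E_\#\mu_\tau$. The latent score is a conditional expectation of the projected data score, so $\mathcal I(\mu_{Z,\tau})\le\mathcal I(\mu_\tau)$ (see [4]).

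## 3 Analysis of Compression via the Fisher Information Rate

All proofs are in Appendix B.

### 3.1 The Worst-Case Inflation Factor

**Definition 3.1 (FIR inflation).** Let
$$
K_d=\sup\frac{\mathcal R(\mu_{Z,\tau})}{\mathcal R(\mu_\tau)},
$$
where the supremum is over all $D>d$, probability measures $\mu$ on $\mathbb R^D$, projection encoders onto $\mathbb R^d$, and $\tau>0$.

**Lemma 3.2 (Profile equation).** There is exactly one positive nonincreasing $C^1$ function $\phi$ on $[0,\infty)$ with
$$
\phi'(z)^2+z\phi(z)=1. \tag{1}
$$
It is smooth and satisfies $-1\le\phi'<0$.

Put $\phi_0=\phi(0)$. Numerical integration gives $\phi_0\approx1.49$. No proof uses this value.

**Theorem 3.3 (Sharp inflation).** For every $d\ge1$ we have $K_d\le7d^{3/4}$. Moreover,
$$
\lim_{d\to\infty}\frac{K_d}{d^{3/4}}=c_*:=\frac1{4\sqrt2\,\phi_0}.
$$
The limit is the same if we require $D=d+1$ and $\mu$ compactly supported.

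Inflation cannot be observed on Gaussian data.

**Proposition 3.4 (Log-concave latents).** If $\mu_{Z,\tau}$ is log-concave, then $\mathcal R(\mu_{Z,\tau})\le\mathcal R(\mu_\tau)$.

### 3.2 Data Penalty versus Latent Penalty

A ratio does not say how large the latent penalty itself can be. For $A>0$, define
$$
\Psi_d(A)=\sup\{\tau^2\mathcal R(\mu_{Z,\tau}):\ \tau^2\mathcal R(\mu_\tau)\le A\},
$$
with the supremum over the same objects as before. By dilation, one may fix $\tau$.

**Theorem 3.5 (Sharp trade-off).** There is a universal $c>0$ such that, for all $d\ge1$ and $A>0$,
$$
c\le\frac{\Psi_d(A)}{\min\{d^{3/4}A,\ (dA)^{3/4},\ d^{3/2}\}}\le7. \tag{2}
$$
Along any sequence with $A\to\infty$ and $A/d\to0$,
$$
\Psi_d(A)=(1+o(1))\frac{(dA)^{3/4}}{\sqrt{8\pi}}. \tag{3}
$$

The upper bounds are proved for arbitrary mixtures. They therefore also bound the FIR of an unconditional law by the average FIR of its class-conditional laws. Likewise, they limit the increase in FIR from adding any independent noise to the latents.

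**Geometric Interpretation.** The following heuristic explains the exponent. A spherical shell of radius $r$ and unit thickness has a score of size $a=d/r$.

1. *Cost before compression.* The Hessian of the log-density has one eigenvalue of order $1$ and $d-1$ eigenvalues of size $a^2/d$. The FIR is about $1+a^4/d$.
2. *Cost after compression.* If the shell is placed on a flat background, the score falls from $a$ to $0$ across a layer of thickness $1/a$. The Hessian there has size $a^2$, so the FIR is about $a^3$.

The ratio $a^3/(1+a^4/d)$ is largest when $a$ is of order $d^{1/4}$.

## 4 Examples

### 4.1 Shells on a Flat Background

The extremal data for Theorem 3.3 have two classes, which are told apart by the last coordinate. One class is nearly uniform on a large ball. The other consists of disjoint shells whose radial profile is built from $\phi$. Deleting the last coordinate superposes the classes, and the FIR is then inflated at every sufficiently small noise level (Appendix B.5).

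### 4.2 Stacked Spheres

The extremal data for (3) are uniform on finitely many congruent $(d-1)$-spheres lying in parallel hyperplanes of $\mathbb R^{d+1}$ (Appendix B.7). The encoder deletes the last coordinate. It is an isometry on each sphere and is injective outside a null set.

In the terminology of [1], the tangential distortion and the encoder curvature both vanish, and $D-d=1$. Yet for $d^{1/3}\ll A\ll d$, the denoising resistance rises from $O(d)$ to about $(dA)^{3/4}/\sqrt{8\pi}\gg d$. This is consistent with the local bounds of [1], whose authors name interaction between branches as a possible further source of inflation.

## 5 Conclusions

The FIR obeys a data processing inequality for projections only up to the factor $(c_*+o(1))d^{3/4}$. Overlap between distant parts of the data produces this factor with no nonlinearity in the encoder, and local isometry does not prevent inflation of the same order.

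These are statements about population scores, and we make no claim about trained networks. We have not determined $K_d$ for fixed $d$, or the leading constant of $\Psi_d(A)$ when $A\asymp1$ or $A\gtrsim d$.

# Appendix

Appendix A discusses earlier work. Appendices B.1–B.5 prove the results of §3.1, and Appendices B.6–B.7 prove Theorem 3.5.

## A Related Works

Diffusability was introduced in [2], studied empirically in [5], and linked to FI and FIR in [1].

The FIR is also known as the second-order Fisher information [6]. Inequalities comparing it with other second-order functionals appear in [7, 8, 9]. In particular, the bound $\int|\nabla p|^4/p^3\le Cd\,\mathcal R$, which we rederive in (7), is known. It gives $\int|\nabla^2p|^2/p\le Cd\,\mathcal R$ as well. These two integrals are convex in $p$ and together dominate $\mathcal R/2$, which yields $K_d=O(d)$. Convex functionals of this kind are studied in [10] and are used to pass to marginals in [11]. Sign conjectures for higher derivatives of the FI along the heat flow are a related subject; see [12] and its references.

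Fourth-moment bounds on the derivative of the MMSE [13] give a penalty $O(d^2)$, compared with the ceiling $d^{3/2}$ in (2). Abrupt MMSE transitions for random codes are well known [14]. Appendix B.7 adapts random coding without a power constraint [15] and its dispersion analysis [16], with spheres in place of points.

Three other tools are borrowed. Linearization by the Gaussian Poincaré inequality is in the spirit of [17]. Identity (13) is an approximate Stein identity. The $W^{1,2}$ estimate for the flux in Lemma B.4 follows a standard method for the $p$-Laplacian; see [18].

## B Supplementary Derivations and Proofs

### B.1 Identities and a Continuity Lemma

For a smooth positive density $p$, put
$$
S=\nabla\log p,\qquad H=\nabla S,\qquad \mathsf Dv=\operatorname{div}v+S\cdot v,\qquad L=\mathsf DS=\Delta p/p .
$$
Then $\mathbb E[f\,\mathsf Dv]=-\mathbb E[\nabla f\cdot v]$. On a torus this holds for all Lipschitz $f$ and $v$. For $p=\nu*\gamma_\tau$ on $\mathbb R^d$, each ratio $\partial^\alpha p/p$ is a conditional expectation of a Hermite polynomial of the noise, so it has all moments. The formula therefore holds whenever $f$ and $v$ are polynomials in these ratios.

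Write $\nabla_uv=(u\cdot\nabla)v$ and $H(u,v)=u^\top Hv$. Direct differentiation gives
$$
u\cdot\nabla\mathsf Dv=\mathsf D(\nabla_uv)-\operatorname{tr}(\nabla u\nabla v)+H(u,v). \tag{4}
$$
Taking expectations,
$$
\mathbb E[\mathsf Du\,\mathsf Dv]=\mathbb E[\operatorname{tr}(\nabla u\nabla v)-H(u,v)]. \tag{5}
$$

Let $n=S/|S|$, with $n=e_1$ where $S=0$. Set
$$
H_n=H(n,n),\qquad R=\mathbb E|H|^2,\qquad B=\mathbb EH_n^2,\qquad Q=\mathbb E|S|^4 .
$$

**Lemma B.1.** We have
$$
R=\|L\|_2^2+\mathbb EH(S,S)=\|L\|_2^2-\tfrac12\mathbb E[L|S|^2], \tag{6}
$$
$$
\sqrt Q\le3\sqrt B+\sqrt{(d-1)(R-B)}\le\sqrt{(d+8)R},\qquad \|L\|_2^2\le4\sqrt d\,R. \tag{7}
$$

*Proof.* The first equality in (6) is (5) with $u=v=S$. The second follows from $\mathbb E[|S|^2\mathsf DS]=-2\mathbb EH(S,S)$.

Since $L=\operatorname{tr}H+|S|^2$, the last identity also reads $Q=-\mathbb E[|S|^2(\operatorname{tr}H+2H_n)]$. We have $|\operatorname{tr}H-H_n|^2\le(d-1)(|H|^2-H_n^2)$, so Cauchy–Schwarz gives the bounds on $Q$. Finally, (6) gives $\|L\|_2^2\le R+\sqrt{QR}\le4\sqrt d\,R$. ∎

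For a nonnegative $C^2$ function $f$, write $\mathcal R[f]=\int_{\{f>0\}}f|\nabla^2\log f|^2$.

**Lemma B.2 (Continuity).** The quantities $R$ and $\mathbb E[|L||S|^2]$ converge in each of the following limits.

1. A Gaussian-smoothed density is periodized, with period tending to infinity. The limits are the original values.
2. The components of a finite mixture of Gaussian-smoothed densities are translated infinitely far apart. The limits are the weighted averages of the components' values.
3. A density $P=\Phi^4$, with $0\le\Phi\in C_c^2$, is smoothed by $\gamma_\tau$ with $\tau\to0$. The limits are the values for $P$.

*Proof.* Suppose that $\hat U_j$ is a function of $Y_j$ and that $\hat U_j\to U$ in probability. For bounded continuous $f$ and $q<\infty$,
$$
\|\mathbb E[f(U)\mid Y_j]-f(U)\|_q\le2\|f(\hat U_j)-f(U)\|_q\to0 .
$$
By density, the left side tends to zero for every $f(U)\in L^q$.

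In each case, let $U$ be the original sample, together with its label in case 2. It can be estimated consistently from the new sample. The new ratios $\nabla p/p$ and $\nabla^2p/p$ are conditional expectations of the original ones, so they converge in $L^4$ and $L^2$ respectively. Both quantities are continuous in these norms. ∎

### B.2 Reduction to Mixtures

Let $Y=X+\sqrt\tau G$ in $\mathbb R^d$, where $G$ is standard Gaussian and independent of a pair $(J,X)$. From now on $S,H,L$ refer to the conditional density of $Y$ given $J$, and expectations include $J$. Lemma B.1 remains true, because its identities can be averaged over $J$ before Cauchy–Schwarz is applied.

Bars refer to the unconditional density of $Y$. Differentiating the mixture gives
$$
\bar S=\mathbb E[S\mid Y],\qquad \bar L=\mathbb E[L\mid Y],\qquad \bar H=\mathbb E[H\mid Y]+\operatorname{Cov}(S\mid Y). \tag{8}
$$

Given a projection encoder, rotate so that it keeps the first $d$ coordinates, and let $J$ be the other $D-d$ noisy coordinates. Then $H$ is a block of the full Hessian. Hence
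$$
R\le\mathcal R(\mu_\tau),\qquad\bar R=\mathcal R(\mu_{Z,\tau}),
$$
and it suffices to bound $\bar R$ in terms of $R$.

*Proof of Proposition 3.4.* By (8) and log-concavity, $0\preceq-\bar H\preceq-\mathbb E[H\mid Y]$. The Frobenius norm is monotone on positive semidefinite matrices, so Jensen's inequality gives $\bar R\le R$. ∎

**Lemma B.3.** Every such mixture satisfies
$$
\bar R\le\|L\|_2^2+\tfrac12\|L\|_2\sqrt Q\le7d^{3/4}R, \tag{9}
$$
$$
\bar R\le\tfrac14\mathbb E[|L||S|^2]+\tfrac12(R+\|L\|_2^2)+\|L\|_2\,Q^{1/4}\big(\sqrt{\bar R}+\sqrt R\big)^{1/2}. \tag{10}
$$

*Proof.* By (6) and (8),
$$
\bar R=\|\bar L\|_2^2-\tfrac12\mathbb E[L|\bar S|^2].
$$
Jensen's inequality, Cauchy–Schwarz and (7) now give (9).

For (10), let $V=S-\bar S$ and $L_-=\max(-L,0)$. Since $|\bar S|^2\le|S|^2+2|V\cdot\bar S|$,
$$
\bar R\le\|L\|_2^2+\tfrac12\mathbb E[L_-|S|^2]+\|L\|_2\|V\cdot\bar S\|_2 .
$$
By (6), the middle term equals $\frac14\mathbb E[|L||S|^2]+\frac12(R-\|L\|_2^2)$. By (8),
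$$
\|V\cdot\bar S\|_2^2=\mathbb E[\bar S^\top\operatorname{Cov}(S\mid Y)\bar S]\le(\sqrt{\bar R}+\sqrt R)\sqrt Q. \qquad∎
$$

This proves $K_d\le7d^{3/4}$. Inserting (7) and (9) into (10) also gives
$$
\bar R\le\tfrac14\mathbb E[|L||S|^2]+Cd^{11/16}R. \tag{11}
$$
Here and below, $C$ denotes a universal constant.

### B.3 Proof of Lemma 3.2

Solve $\phi_j'=-\sqrt{(1-z\phi_j)_+}$ backward from $\phi_j(j)=0$. At any point where $z\phi_j=1$ we have $(z\phi_j)'=\phi_j>0$. There can be no last such point in $[0,j]$, so $z\phi_j<1$ throughout. Thus $0\le\phi_j\le1/z$ and $|\phi_j'|\le1$.

By Arzelà–Ascoli, a subsequence converges to a solution $\phi$ on $[0,\infty)$ with $0\le z\phi\le1$. The same derivative computation excludes $z\phi=1$. Hence $\phi$ is smooth, strictly decreasing and positive.

For uniqueness, note that $-\sqrt{1-z\phi}$ is nondecreasing in $\phi$. A positive gap between two solutions therefore never shrinks. But both solutions tend to zero, since $\phi\le1/z$. ∎

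### B.4 Proof of Theorem 3.3: The Upper Constant

By (11) and averaging over $J$, it suffices to prove that, uniformly over Gaussian-smoothed densities on $\mathbb R^d$,
$$
\mathbb E[|L||S|^2]\le\frac{1+o(1)}{\sqrt2\,\phi_0}\,d^{3/4}R. \tag{12}
$$
By Lemma B.2(1), we may work with a smooth positive nonconstant density on a flat torus. Both sides of (12) scale in the same way under dilation, so we may assume $R=1/d$. Put $w=(4d)^{1/4}$. By (7),
$$
\|H\|_2=2w^{-2},\qquad\|S\|_4\le C,\qquad\|L\|_2\le Cw^{-1}.
$$

We want to integrate by parts against a function of $L/|S|^2$. However, $R$ does not control $\nabla L$. We therefore first replace $S$ by a nearby vector field whose divergence is more regular.

**Lemma B.4 (Regularized score).** Let $\epsilon=w^{-4}$. There is a smooth vector field $v$ such that, with $\xi=\mathsf Dv$, $\sigma=|v|^2+\epsilon$ and $z=w\xi/\sigma$,
$$
\|v-S\|_4\le Cw^{-2/3},\qquad \|\xi-L\|_2+\|\nabla v\|_2\le Cw^{-4/3},\qquad
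\Big\|\frac{\sqrt\sigma\,\nabla z}{\sqrt{1+z^2}}\Big\|_2\le Cw^{-5/6}.
$$

*Proof.* **Step 1: Construction.** Let $\xi$ minimize the strictly convex, coercive functional
$$
\mathbb E\Big[\tfrac12(\xi-L)^2+\tfrac34(\epsilon^2+|\nabla\xi|^2)^{2/3}\Big]
$$
over $L^2\cap W^{1,4/3}$. Truncation shows that $|\xi|\le\max|L|$. The Euler–Lagrange equation is
$$
\mathsf DF=\xi-L,\qquad F=(\epsilon^2+|\nabla\xi|^2)^{-1/3}\nabla\xi .
$$
We use the following case of [19]. If $p$ is smooth and positive, $1<s<\infty$, and $f$ is bounded, then every bounded $W^{1,s}$ weak solution of
$$
\operatorname{div}\big(p\,(\epsilon^2+|\nabla\xi|^2)^{(s-2)/2}\nabla\xi\big)=f
$$
is locally $C^{1,\alpha}$. Since $\epsilon>0$, our equation is then uniformly elliptic, and Schauder theory makes $\xi$ smooth. Only this qualitative conclusion is needed.

Set $v=S+F$, so that $\mathsf Dv=\xi$. Note that $F$ is a positive multiple of $\nabla\xi$ and that
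$$
|F|^3\le|\nabla\xi|\le|F|^3+\epsilon .
$$

**Step 2: Energy estimate.** Let $\mathcal E=\|\mathsf DF\|_2^2+\|F\|_4^4$. Using $|F|^4\le F\cdot\nabla\xi$, the equation, and (5),
$$
\mathcal E\le\mathbb E[(\mathsf DF-\xi)\mathsf DF]=-\mathbb E[\mathsf DS\,\mathsf DF]\le\|H\|_2\big(\|\nabla F\|_2+\|S\|_4\|F\|_4\big).
$$
We have $\nabla F=T\nabla^2\xi$, where $T$ is symmetric positive definite and its eigenvalues $t_i$ lie within a factor $3$ of each other. In an eigenbasis of $T$,
$$
\operatorname{tr}((\nabla F)^2)=\sum_{i,j} t_it_j\xi_{ij}^2\ge\tfrac13|\nabla F|^2 .
$$
So (5) gives
$$
\tfrac13\|\nabla F\|_2^2\le\|\mathsf DF\|_2^2+\|H\|_2\|F\|_4^2\le2\mathcal E+\|H\|_2^2 .
$$
Combining these bounds, $\mathcal E\le Cw^{-2}(\mathcal E^{1/2}+w^{-2}+\mathcal E^{1/4})$. Hence $\mathcal E\le Cw^{-8/3}$ and $\|\nabla F\|_2\le Cw^{-4/3}$. This proves the first two estimates.

**Step 3: Weighted gradient estimate.** We have
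$$
\nabla z=\frac{w\nabla\xi-z\nabla\sigma}{\sigma},\qquad|\nabla\sigma|\le2\sqrt\sigma\,|\nabla v| .
$$
Let $\Xi=\mathbb E\big[|F|^6/(\sigma(1+z^2))\big]$. Expanding the identity $\mathbb E\,\mathsf D(\arctan(z)|F|^2F)=0$ gives
$$
w\,\Xi\le2\sqrt\Xi\,\|\nabla v\|_2+C\|F\|_4^2\big(\|\mathsf DF\|_2+\|\nabla F\|_2\big)\le Cw^{-4/3}\sqrt\Xi+Cw^{-8/3}.
$$
Thus $\Xi\le Cw^{-11/3}$. Since $|\nabla\xi|\le|F|^3+\epsilon$ and $\sigma\ge\epsilon$, the last norm in the lemma is at most
$$
w(\sqrt\Xi+\sqrt\epsilon)+2\|\nabla v\|_2\le Cw^{-5/6}. \qquad∎
$$

**An approximate Stein identity.** Let $\psi$ be a fixed function whose derivative is Lipschitz and compactly supported. Integration by parts gives
$$
\mathbb E[\sigma^2z\psi(z)]=w\,\mathbb E[\sigma\psi(z)\mathsf Dv]
=-w\,\mathbb E[(\psi-z\psi')\,v\cdot\nabla\sigma]-w^2\,\mathbb E[\psi'\,v\cdot\nabla\xi].
$$
The first term on the right is $O(w\|\sigma\|_2\|\nabla v\|_2)=O(w^{-1/3})$.

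In the second term, expand $v\cdot\nabla\xi$ by (4). The trace contributes $O(w^2\|\nabla v\|_2^2)=O(w^{-2/3})$. By Lemma B.4, the divergence contributes at most
$$
w^2\big|\mathbb E[\nabla(\psi'(z))\cdot\nabla_vv]\big|=O(w^2\cdot w^{-5/6}\cdot w^{-4/3})=O(w^{-1/6}).
$$
Finally, $\|\sigma-|S|^2\|_2=O(w^{-2/3})$ and $w^2\|H(v,v)-\sigma H_n\|_1=O(w^{-2/3})$. Therefore
$$
\mathbb E[\sigma^2z\psi(z)]=-w^2\,\mathbb E[\sigma\psi'(z)H_n]+O(w^{-1/6}), \tag{13}
$$
with a constant that depends only on $\psi$.

**Choice of test function.** Fix $k>1/\phi_0$. Let $\chi:[0,\infty)\to[0,1]$ be a smooth, compactly supported function equal to $1$ on $[0,k]$. Let $\psi$ be odd, with $\psi'(t)=-\phi'(|t|)\chi(|t|)$. Then for all real $t$,
$$
(\phi_0-1/k)|t|\le t\psi(t)+1-\psi'(t)^2 . \tag{14}
$$
Indeed, for $|t|\le k$ the right side equals $\phi_0|t|$, by (1). For $|t|>k$, use $|\psi'|\le1$ and $|\psi(t)|\ge\phi_0-\phi(k)\ge\phi_0-1/k$.

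Since $w^4=4d$, we have $-w^2\sigma\psi'H_n\le\sigma^2\psi'^2+dH_n^2$. Put $t=z$ in (14), multiply by $\sigma^2$, take expectations, and use (13):
$$
(\phi_0-1/k)\,\mathbb E[\sigma^2|z|]\le\mathbb E\sigma^2+dB+o(1)=Q+dB+o(1)\le1+o(1).
$$
The last step is the first inequality in (7) with $R=1/d$.

By Lemma B.4,
$$
\mathbb E[\sigma^2|z|]=w\,\mathbb E[|\xi|\sigma]=w\,\mathbb E[|L||S|^2]+O(w^{-1/3}).
$$
Let $d\to\infty$ and then $k\to\infty$. Since $1/w=d^{3/4}R/\sqrt2$, this proves (12). Hence $\limsup K_d/d^{3/4}\le c_*$. ∎

### B.5 Proof of Theorem 3.3: The Lower Constant

**Step 1: The profile.** Solve $\ell'=-2\phi'(|\ell|)$ on $\mathbb R$ with $\ell(0)=0$, and put $g_*(x)=\exp(-\int_0^x\ell)$. The function $\ell$ is odd with $0<\ell'\le2$. Hence $g_*$ is even, of class $C^2$, and decays exponentially. For $x>0$, equation (1) gives
$$
(g_*\,\phi(\ell))'=-g_*(1+\ell'^2/4).
$$
Therefore $\int g_*\big(4+((\log g_*)'')^2\big)=8\phi_0$.

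Let $g=g_*\chi(x/k)^4$, where $\chi\ge0$ is a smooth cutoff equal to $1$ near $0$. Then $g(0)=1$. By dominated convergence,
$$
C_g:=\int g\big(4+((\log g)'')^2\big)\to8\phi_0\qquad(k\to\infty).
$$
Fix $k$.

**Step 2: One shell.** Let $w=(4d)^{1/4}$ and $r=(d-1)/w$. For large $d$, define
$$
f(y)=\frac{g(|y|-r)}{|\mathbb S^{d-1}|\,|y|^{d-1}} .
$$
Write $\rho=r+x$. The radial and tangential eigenvalues of the Hessian give
$$
\mathcal R[f]=\int g\Big[\Big((\log g)''+\frac{d-1}{\rho^2}\Big)^2+\frac{d-1}{\rho^2}\Big((\log g)'-\frac{d-1}\rho\Big)^2\Big]dx .
$$
As $d\to\infty$, we have $(d-1)/\rho^2\to0$ and $(d-1)^3/\rho^4\to4$, uniformly on the support of $g$. Hence $\mathcal R[f]\to C_g$.

**Step 3: Adding a background.** Let $a$ be the value of $f$ at radius $r$. Regard $u=\log(f/a)$ and $\lambda=f/(a+f)$ as functions of $x$. Keeping only the radial eigenvalue,
$$
\mathcal R[a+f]\ge\int g\,\lambda\big(u''+(1-\lambda)u'^2\big)^2dx .
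$$
At $x=t/w$, as $d\to\infty$, we have $u\to-t$, $u'/w\to-1$ and $u''/w^2\to0$. Thus $\lambda\to\lambda_\infty=(1+e^t)^{-1}$, and Fatou's lemma gives
$$
\liminf_{d\to\infty}w^{-3}\mathcal R[a+f]\ge\int_{\mathbb R}\lambda_\infty(1-\lambda_\infty)^2dt=\tfrac12 .
$$

**Step 4: Realization by a projection.** We claim that $K_d\ge\mathcal R[a+f]/\mathcal R[f]$. Fix $d$ and let $M\to\infty$.

Put $p_0=a\,\Theta(y/M)^4$, where $0\le\Theta\in C_c^\infty$ equals $1$ on the unit ball. Let $p_1$ be a sum of $N\asymp M^d$ translates of $f$ with disjoint supports inside $B(0,M)$. Then
$$
\mathcal R[p_0]=O(M^{d-4})=o(N),\qquad\mathcal R[p_1]=N\mathcal R[f],\qquad\mathcal R[p_0+p_1]\ge N\mathcal R[a+f].
$$

Choose probability densities $m_0,m_1$ on $\mathbb R$ that have disjoint supports and are fourth powers of smooth bumps. Set $P=p_0\otimes m_0+p_1\otimes m_1$. Its marginal on $\mathbb R^d$ is $p_0+p_1$, and
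$$
\mathcal R[P]=\sum_{i=0,1}\Big(\mathcal R[p_i]+\mathcal R[m_i]\int p_i\Big).
$$
Dilating the $m_i$ makes $\mathcal R[m_i]$ arbitrarily small.

Let $\mu$ have density $P/\int P$. Normalization does not affect the ratio of the two FIRs. As $\tau\to0$, Lemma B.2(3) applies to the data FIR, and Fatou's lemma bounds the latent FIR from below. This proves the claim.

Consequently,
$$
\liminf_{d\to\infty}\frac{K_d}{d^{3/4}}\ge\frac{4^{3/4}}{2C_g}.
$$
The right side tends to $1/(4\sqrt2\,\phi_0)$ as $k\to\infty$. ∎

### B.6 Proof of Theorem 3.5: Upper Bounds

Use the setting of Appendix B.2, with $\tau=1$ and $R\le A$.

**The three regimes.** The bound $7d^{3/4}A$ is (9).

For the second bound, Tweedie's formula gives $H=\operatorname{Cov}(X\mid Y,J)-I\succeq-I$. So for $1\le A\le d$, (6) and (7) give
$$
\|L\|_2^2\le A+\mathbb E|S|^2\le4\sqrt{dA}.
$$
Then (9) gives $\bar R\le7(dA)^{3/4}$.

For the third bound, use $\bar L=\mathbb E[|G|^2-d\mid Y]$ and $\bar S=-\mathbb E[G\mid Y]$. By (6),
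$$
\bar R\le2d+\tfrac12\sqrt{2d}\sqrt{d(d+2)}\le7d^{3/2}.
$$

**The constant in (3).** Let $m=\mathbb E[S\mid X,J]$. Conditionally on $(X,J)$, the field $S$ is a function of $G$ with Jacobian $H$. The Gaussian Poincaré inequality gives $\|S-m\|_2^2\le R$.

Put $U=G\cdot(S-m)-\operatorname{tr}H$. Applying (5) to the standard Gaussian density gives $\|U\|_2^2=\|S-m\|_2^2+R\le2R$. Since $\mathbb E[G\mid Y,J]=-S$, we have
$$
L=-\mathbb E[G\cdot m+U\mid Y,J].
$$
Hence
$$
\mathbb E[|L||S|^2]\le\mathbb E[|G\cdot m||m|^2]+\|G\cdot m\|_4\|S+m\|_4\|S-m\|_2+\sqrt{2RQ}.
$$
Because $G$ is independent of $m$, the first term equals $\sqrt{2/\pi}\,\mathbb E|m|^3\le\sqrt{2/\pi}\,Q^{3/4}$. The other two terms are $O(\sqrt{RQ})=O(\sqrt d\,A)$.

Insert this into (10), using $Q\le(d+8)A$ and the bounds above on $\|L\|_2$ and $\bar R$. For $1\le A\le d$ we obtain
$$
\bar R\le\frac{((d+8)A)^{3/4}}{\sqrt{8\pi}}+C\sqrt d\,A+C(dA)^{11/16}.
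$$
This is the upper bound in (3). ∎

### B.7 Proof of Theorem 3.5: Lower Bounds

Let $d\to\infty$ with $\sqrt d\ll s\ll d$. Let $X$ be uniform on the sphere of radius $r=d/\sqrt s$ in $\mathbb R^d$. Write $q_\tau$ for the density of $W_\tau=X+\sqrt\tau G$ and $h(\tau)$ for its entropy. All estimates below are uniform in $\tau\in[1/2,2]$.

**Step 1: One sphere.** We show that
$$
\mathcal R(q_\tau)\le(1+o(1))\frac{s^2}d=o(s),\qquad\mathcal I(q_\tau)=(1+o(1))s. \tag{15}
$$
Write $\mathbb E[X\mid W_\tau=y]=b(\rho)y$, where $\rho=|y|$. With $\zeta=(r\rho/\tau)^2$, we have $\mathbb Ee^{X\cdot y/\tau}=\sum_jc_j\zeta^j$, where $c_{j+1}/c_j=1/(2(j+1)(d+2j))$. Therefore
$$
b=\frac{r^2}\tau\cdot\frac{\sum_jc_j\zeta^j/(d+2j)}{\sum_jc_j\zeta^j}.
$$
This is nonincreasing in $\rho$, because increasing $\zeta$ shifts the weights toward larger $j$. Also $0\le b\le r^2/(\tau d)$.

The matrix $\operatorname{Cov}(X\mid W_\tau)/\tau=I+\tau\nabla^2\log q_\tau$ is the Jacobian of $b(\rho)y$. It has $d-1$ eigenvalues equal to $b$, and one eigenvalue $b+\rho b'\in[0,b]$. Hence
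$$
\tau^2|\nabla^2\log q_\tau|^2\le1+d(1-b)^2 .
$$
Taking the trace of the covariance gives $r^2-\rho^2b^2=\tau\theta b$ for some $\theta\in[d-1,d]$. Equivalently,
$$
1-b=\frac{\rho^2-r^2+\tau\theta}{(1+b)\rho^2+\tau\theta}.
$$

Now $d\ll r^2\ll d^{3/2}$. Outside an event of probability $O(e^{-cd^{1/4}})$, both $|X\cdot G|$ and $\big||G|^2-d\big|$ are at most $d^{7/8}$. The numerator is then $(2+o(1))\tau d$, and $\rho^2\sim r^2$. It follows first that $b\to1$, and then that $1-b\sim\tau s/d$. The exceptional event contributes $o(1)$, because $b$ is polynomially bounded. This proves the bound on $\mathcal R$.

The estimate of $\mathcal I$ follows from the Cramér–Rao bound $\mathcal I\ge d^2/(r^2+d\tau)$ and from $\mathcal I=-\mathbb E\Delta\log q_\tau\le\sqrt{d\,\mathcal R}$.

**Step 2: Fluctuations of the log-density.** Fix $x$ on the sphere. Let $f(G)=-\log q_\tau(x+\sqrt\tau G)$ and $m=\mathbb E\nabla f$. By rotation invariance, $f$ has the law of $-\log q_\tau(W_\tau)$. Two applications of the Gaussian Poincaré inequality give
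$$
\|f-h(\tau)-m\cdot G\|_2^2\le\|\nabla f-m\|_2^2\le\tau^2\mathcal R(q_\tau)=o(s).
$$
Since $\|\nabla f\|_2^2=\tau\mathcal I(q_\tau)$, we also get $|m|^2\sim\tau s$.

Define
$$
\Lambda(\tau)=\mathbb E\big(-\log q_\tau(W_\tau)-h(1)\big)_+,\qquad\Gamma(t)=\mathbb E(G_1+t)_+ .
$$
By (15), $h'\sim s/2$. So for each fixed real $t$,
$$
\Lambda(1+t/\sqrt s)=\sqrt s\,\big(\Gamma(t/2)+o(1)\big). \tag{16}
$$

**Step 3: Random centers.** Let $\Omega$ be a ball of volume $Ne^{h(1)}$, and choose centers $x_1,\dots,x_N\in\Omega$. Let $J$ be an independent uniform label, and let $Y_\tau=x_J+W_\tau$ have density $\bar q_\tau$. The conditional entropy of the label is
$$
\kappa(\tau)=\mathbb E\log\frac{N\bar q_\tau(Y_\tau)}{q_\tau(W_\tau)} .
$$
De Bruijn's identity gives
$$
\kappa''=\tfrac12\big(\mathcal R(\bar q_\tau)-\mathcal R(q_\tau)\big)\le\tfrac12\mathcal R(\bar q_\tau).
$$

If the centers are independent and uniform in $\Omega$, Jensen's inequality over the centers other than $x_J$ gives
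$$
\mathbb E\kappa(1)\le\mathbb E\log\Big(1+\frac N{|\Omega|\,q_1(W_1)}\Big)\le\Lambda(1)+\log2 .
$$
So for every $N$ there are distinct centers with $\kappa(1)\le\Lambda(1)+\log2$.

For a lower bound on $\kappa$, let $\omega$ be the probability density proportional to $\exp\big(-\operatorname{dist}(y,\Omega)/(r+\sqrt{2d})\big)$. Take $N$ so large that its normalizing constant is at most $e|\Omega|$. The integrand of $\kappa$ is nonnegative, and it equals
$$
\big[-\log q_\tau(W_\tau)-h(1)\big]+\log\big(|\Omega|\,\omega(Y_\tau)\big)+\log\frac{\bar q_\tau(Y_\tau)}{\omega(Y_\tau)} .
$$
The negative part of the second term has mean at most $2$, because $\mathbb E|W_\tau|\le r+\sqrt{2d}$. The negative part of the third has mean at most $1$, because $(\log u)_+\le u$. Hence $\kappa(\tau)\ge\Lambda(\tau)-3$ for every choice of centers.

Fix $t>0$ and take the second difference of $\kappa$ at $1$ with step $t/\sqrt s$. By (16) and the mean value theorem, some $\tau_*=1+o(1)$ satisfies
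$$
\mathcal R(\bar q_{\tau_*})\ge s^{3/2}\cdot\frac2{t^2}\big(\Gamma(t/2)+\Gamma(-t/2)-2\Gamma(0)-o(1)\big).
$$
Let $d\to\infty$ and then $t\to0$. The coefficient of $s^{3/2}$ tends to $\Gamma''(0)/2=1/\sqrt{8\pi}$.

**Step 4: Stacking the spheres.** Given $1\ll A\ll d$ and $\varepsilon\in(0,1)$, take $s=(1-\varepsilon)\sqrt{dA}$. Let $\mu$ be the law of $(x_J+X,\,MJ)$ in $\mathbb R^{d+1}$, and let $E$ delete the last coordinate. The smoothed latent density is $\bar q_\tau$.

By Lemma B.2(2), $\mathcal R(\mu_{\tau_*})\to\mathcal R(q_{\tau_*})+\tau_*^{-2}$ as $M\to\infty$. By (15), the data penalty is therefore eventually below $A$. Letting $\varepsilon\to0$ completes the proof of (3). Two distinct spheres intersect in a set of surface measure zero, so $E$ is injective outside a $\mu$-null set.

**Step 5: All $d$ and $A$.** The function $\Psi_d$ is nondecreasing, and
$$
\Psi_d(\lambda A)\ge\lambda\Psi_d(A)\qquad(0<\lambda<1). \tag{17}
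$$
To see this, give weight slightly less than $\lambda$ to a measure admissible for $\Psi_d(A)$. Put the remaining weight on a very wide Gaussian, translated far away in a direction that $E$ retains. Then apply Lemma B.2(2) in both spaces.

By (3), there are $A_0\ge1$ and $\varepsilon_0\in(0,1)$ such that $\Psi_d(A)\ge(dA)^{3/4}/10$ whenever $A_0\le A\le\varepsilon_0d$. For $d\ge A_0/\varepsilon_0$, this gives the lower bound in (2): use (17) for smaller $A$ and monotonicity for larger $A$.

For the finitely many remaining $d$, a point mass in $\mathbb R^{d+1}$ gives $\Psi_d(2d)\ge d$. Hence $\Psi_d(A)\ge\min\{A/2,d\}$, and (2) follows after decreasing $c$. ∎
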